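\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\Tub}{Tub}
\DeclareMathOperator{\dist}{dist}

\title{Recovering the Topology of Decision Boundaries by Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the recovery guarantee of Ramamurthy, Varshney and Mody for the labeled \v{C}ech complex, with the same sample size and constants. The bias--variance identity and straight-line homotopies replace both the Niyogi--Smale--Weinberger theorem and the Nerve Lemma. The original argument takes for granted that the vertices of the complex lie in a prescribed tube around the decision boundary. We show that the guarantee is false without this condition, and our proof also gives a corrected range of scales that does not require it.
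\end{abstract}

\section{Introduction}
\label{sec:intro}

The topology of a decision boundary is one measure of the difficulty of a classification task. To estimate it from data, Ramamurthy, Varshney and Mody \cite{RVM} introduced the \emph{labeled \v{C}ech complex}, which is built on those samples of one class that have a sample of the other class nearby. Their main result \cite[Theorem 3]{RVM} gives a sample size and a range of scales at which this complex should have the homotopy type of the boundary with high probability.

In this paper, we prove the guarantee by writing down the homotopy equivalence. A point of the complex is a probability vector on the samples; we take its mean and project the mean to the boundary. In the other direction, a point of the boundary assigns weights to the samples near it. A single variance bound, applied at two points, shows that these maps are homotopy inverses.

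The proof in \cite{RVM} delegates the geometry to Niyogi, Smale and Weinberger \cite[Section 7]{NSW}, who deformation retract a union of balls onto the manifold. The Nerve Lemma \cite{Borsuk} then passes from the union to the complex. The simplest proof of the retraction that we know is by Attali et al.\ \cite[Theorem 3 and Proposition 5]{Tight}. They show that the union is star-shaped in every normal fiber, by supposing that a normal segment leaves and re-enters it and locating the center of the offending ball. That route also needs the Nerve Lemma, as does the route through restricted \v{C}ech complexes in \cite{Kim}. We need neither the analysis of the fibers nor the Nerve Lemma, and we quote no theorem of topology in their place.

The ingredients have precedents. Adams and Mirth \cite{AM} use the projected mean and linear homotopies for metric thickenings whose vertex set is the whole manifold. They adjoin the projected point to the simplex as a new vertex, which cannot be done with a finite sample. The case $z=m(\lambda)$ of our inequality \eqref{eqn:key} is their Lemma 4.1. That small simplices stay close to a set of positive reach is the convexity defect estimate of Attali, Lieutier and Salinas \cite{ALS}. Our inverse map is the usual partition of unity map into a nerve, and joining two points of a complex through their common vertices is a device of Milnor \cite{Milnor}. Condition \eqref{eqn:scale} on the scale is the one in \cite[Proposition 5]{Tight}. What we add is the direct argument that combines these ideas.

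The statement in \cite{RVM} needs one correction. Its proof treats all vertices as lying within distance $r$ of the boundary, whereas its assumptions place only the overlap of the classes there. Li et al.\ \cite[Lemma 1 and Proposition 1]{Li} later worked with a wider tube, and we borrow that idea. Accordingly, this paper does two things:
\begin{enumerate}
\item It proves the guarantee, with unchanged sample size, confidence and scales, for the complex that the proof in \cite{RVM} analyzes. The same argument covers the whole labeled \v{C}ech complex on a corrected range of scales (Theorem \ref{thm:main}).
\item It shows that a correction is unavoidable: under the assumptions of \cite{RVM}, the whole complex can have the wrong homotopy type at every scale of the original range (Proposition \ref{prop:example}).
\end{enumerate}

\section{Labeled \v{C}ech Complex and Recovery by Averaging}
\label{sec:theory}

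We first fix the setting and then give the complete proof. Balls $B_t(z)$ are open, and $\Tub_t(\M)=\{z\in\R^d \mid \dist(z,\M)<t\}$. A set is \emph{$r$-dense} in $\M$ if it meets $B_r(u)$ for every $u\in\M$.

\subsection{Decision Boundary Manifold}

Two classes have probability measures $\mu_0,\mu_1$ with densities $p_0,p_1$ on $\mathcal{Z}\subseteq\R^d$. The decision boundary and the overlap of the classes are
\[
\M=\{z\in\mathcal{Z}\mid p_0(z)=p_1(z)\},\qquad
\mathcal{D}=\{z\in\mathcal{Z}\mid p_0(z)>0,\ p_1(z)>0\}.
\]
We say that $\M$ \emph{separates the classes} if it meets every segment from a point with $p_0>p_1$ to a point with $p_0<p_1$. This is automatic for continuous densities on a convex $\mathcal{Z}$.

Throughout, $\M$ is a compact smooth submanifold without boundary and with condition number $1/\tau$. Thus $(u,\nu)\mapsto u+\nu$ is injective on the pairs with $u\in\M$, $\nu$ normal to $\M$ at $u$, and $\|\nu\|<\tau$. We use two immediate consequences.
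\begin{itemize}
\item[(T1)] Every $z\in\Tub_\tau(\M)$ has a unique nearest point $\pi(z)\in\M$, and $\pi$ is continuous.
\item[(T2)] If $h=\dist(z,\M)\in(0,\tau)$, there is a point $c$ with $\dist(c,\M)=\tau$ and $\|c-z\|=\tau-h$.
\end{itemize}
Indeed, if $u$ is a nearest point to $z$, then $z-u$ is normal at $u$. Injectivity therefore gives uniqueness, and uniqueness with compactness gives continuity. Injectivity also gives $\dist(u+\nu,\M)=\|\nu\|$ for normal vectors with $\|\nu\|<\tau$, and hence in the limit for $\|\nu\|=\tau$. So we may take $c=\pi(z)+\frac{\tau}{h}(z-\pi(z))$.

\subsection{Labeled \v{C}ech Complex}

The $\epsilon$-\v{C}ech complex $K$ of a finite set $P\subset\R^d$ has as simplices the subsets of $P$ that fit in a ball of radius $\epsilon$. We identify $K$ with its geometric realization: the set of probability vectors $\lambda=(\lambda_v)_{v\in P}$ whose support fits in such a ball.

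Draw $n$ labeled points independently, each from $\mu_0$ with probability $q\in(0,1)$ and from $\mu_1$ otherwise. Let $\overline{x}$ and $\overline{y}$ be the samples of class $0$ and class $1$, and fix $r,s>0$.

\begin{definition}
The \emph{$(\epsilon,r+s)$-labeled \v{C}ech complex} $L_\epsilon$ of \cite{RVM} is the $\epsilon$-\v{C}ech complex of
\[
S=\{x\in\overline{x}\mid \|x-y\|\le r+s \text{ for some } y\in\overline{y}\}.
\]
We write $L_\epsilon^\rho$ for the $\epsilon$-\v{C}ech complex of $S\cap\Tub_\rho(\M)$. Thus $L_\epsilon^\rho=L_\epsilon$ when $S\subset\Tub_\rho(\M)$.
\end{definition}

\subsection{Recovery Guarantees}

\paragraph{Sketch of the argument:} Lemma \ref{lem:mean} shows that a point of a \v{C}ech complex can be recovered, up to homotopy, from its mean. Theorem \ref{thm:det} shows that this remains so while the mean slides to $\M$. Theorem \ref{thm:main} adds a union bound.

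\medskip
Let $K$ be the $\epsilon$-\v{C}ech complex of a nonempty finite set $P$, and let $U=\bigcup_{v\in P}B_\epsilon(v)$. With $t_+=\max(t,0)$, define continuous maps $m\colon K\to\R^d$ and $\varphi\colon U\to K$ by
\[
m(\lambda)=\sum_{v\in P}\lambda_v v,\qquad
\varphi_v(z)=\frac{(\epsilon-\|z-v\|)_+}{\sum_{w\in P}(\epsilon-\|z-w\|)_+}.
\]
The support of $\varphi(z)$ is $P\cap B_\epsilon(z)$, so $\varphi(z)$ does lie in $K$.

\begin{lemma}
\label{lem:mean}
For every $\lambda\in K$ and $z\in\R^d$, some $v$ in the support of $\lambda$ satisfies
\begin{equation}
\label{eqn:key}
\|z-v\|^2<\|z-m(\lambda)\|^2+\epsilon^2.
\end{equation}
Consequently, $m(K)\subset U$ and $\varphi\circ m\simeq\mathrm{id}_K$.
\end{lemma}

\begin{proof}
Expanding the squares gives the bias--variance identity
\[
\sum_v\lambda_v\|z-v\|^2=\|z-m(\lambda)\|^2+\sum_v\lambda_v\|m(\lambda)-v\|^2.
\]
The last sum does not depend on $z$. It is less than $\epsilon^2$, as we see by taking $z$ to be the center of an $\epsilon$-ball containing the support. Since a minimum is at most an average, \eqref{eqn:key} follows for every $z$.

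At $z=m(\lambda)$, inequality \eqref{eqn:key} says that $m(\lambda)\in U$ and that the supports of $\lambda$ and $\varphi(m(\lambda))$ intersect. So the coordinatewise product of these two vectors can be normalized to a probability vector $\psi(\lambda)$, which is continuous in $\lambda$. Its support lies in both supports. Hence the segments from $\lambda$ to $\psi(\lambda)$ and from $\psi(\lambda)$ to $\varphi(m(\lambda))$ stay in $K$, and they give the homotopy.
\end{proof}

\begin{theorem}
\label{thm:det}
Let $0<\rho<\tau$, and let $P\subset\Tub_\rho(\M)$ be finite and $r$-dense in $\M$. If $\epsilon>0$ satisfies
\begin{equation}
\label{eqn:scale}
\epsilon^2+(\tau+r-\epsilon)^2<(\tau-\rho)^2,
\end{equation}
then $\pi\circ m\colon K\to\M$ and $\varphi|_{\M}\colon\M\to K$ are homotopy inverses.
\end{theorem}

\begin{proof}
Each square on the left of \eqref{eqn:scale} is less than $(\tau-\rho)^2$, so $r<\epsilon<\tau-\rho$. Hence $\M\subset U\subset\Tub_\tau(\M)$, and both maps are defined.

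For $u\in\M$, the point $m(\varphi(u))$ is an average of points of the ball $B_\epsilon(u)\subset\Tub_\tau(\M)$. Applying $\pi$ to the segment from $u$ to $m(\varphi(u))$ gives $\mathrm{id}_{\M}\simeq\pi\circ m\circ\varphi|_{\M}$.

For $\lambda\in K$, we claim that the segment from $m(\lambda)$ to $\pi(m(\lambda))$ lies in $U$. Let $h<\tau$ be its length; we may assume $h>0$. Take the point $c$ that (T2) provides for $m(\lambda)$. Every point of $P$ is at distance at least $\tau-\rho$ from $c$, so \eqref{eqn:key} at $z=c$ gives
\[
(\tau-\rho)^2<(\tau-h)^2+\epsilon^2.
\]
Comparing with \eqref{eqn:scale}, we get $\tau+r-\epsilon<\tau-h$, that is, $h+r<\epsilon$. A point of $P$ within $r$ of $\pi(m(\lambda))$ is therefore within $\epsilon$ of every point of the segment, which proves the claim. Applying $\varphi$ to the segment gives $\varphi\circ\pi\circ m\simeq\varphi\circ m$, and $\varphi\circ m\simeq\mathrm{id}_K$ by Lemma \ref{lem:mean}.
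\end{proof}

We turn to the random sample. Let $N_t$ be the least number of balls of radius $t$, centered on $\M$, that cover $\M$. As in \cite{RVM}, assume that both classes have mass all along the boundary:
\begin{equation}
\label{eqn:mass}
\mu_0(B_{r/2}(u))\ge k^{(0)}_{r/2}>0,\qquad \mu_1(B_{s/2}(u))\ge k^{(1)}_{s/2}>0\qquad\text{for all } u\in\M.
\end{equation}

\begin{theorem}
\label{thm:main}
Assume \eqref{eqn:mass}, let $0<\delta<1$, and let
\[
n>\max\left(\frac{\log(2N_{r/2})+\log(1/\delta)}{q\,k^{(0)}_{r/2}},\ \frac{\log(2N_{s/2})+\log(1/\delta)}{(1-q)\,k^{(1)}_{s/2}}\right).
\]
Then, with probability greater than $1-\delta$, the following hold for all $\epsilon$ simultaneously.
\begin{enumerate}
\item Suppose that \textup{(a)} $r<(\sqrt9-\sqrt8)\tau$ and
\[
\textup{(b)}\quad \epsilon\in\left(\frac{(r+\tau)-\sqrt{r^2+\tau^2-6\tau r}}{2},\ \frac{(r+\tau)+\sqrt{r^2+\tau^2-6\tau r}}{2}\right).
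\]
Then $L_\epsilon^r\simeq\M$. In particular, $L_\epsilon\simeq\M$ if its vertices lie in $\Tub_r(\M)$.
\item Suppose that $\mathcal{D}\subset\Tub_r(\M)$ and that $\M$ separates the classes. Then $L_\epsilon\simeq\M$ if $\tau+r<\sqrt2\,(\tau-2r-s)$ and
\[
|2\epsilon-\tau-r|<\sqrt{2(\tau-2r-s)^2-(\tau+r)^2}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Cover $\M$ by $N_{r/2}$ balls of radius $r/2$ and by $N_{s/2}$ balls of radius $s/2$, all centered on $\M$. A ball of the first cover misses $\overline{x}$ with probability at most $\exp(-nqk^{(0)}_{r/2})<\delta/(2N_{r/2})$. Likewise, a ball of the second misses $\overline{y}$ with probability less than $\delta/(2N_{s/2})$. So with probability greater than $1-\delta$ there are no misses, and every $u\in\M$ has $x\in\overline{x}$ and $y\in\overline{y}$ with $\|u-x\|<r$ and $\|u-y\|<s$. This $x$ belongs to $S\cap\Tub_r(\M)$, which is therefore $r$-dense in $\M$.

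By Theorem \ref{thm:det}, $L_\epsilon^\rho\simeq\M$ whenever $r\le\rho<\tau$ and \eqref{eqn:scale} holds. Completing the square turns \eqref{eqn:scale} into
\[
(2\epsilon-\tau-r)^2<2(\tau-\rho)^2-(\tau+r)^2.
\]
For $\rho=r$, the right side is $r^2+\tau^2-6\tau r$, which is positive under (a), and the inequality is (b). This proves item 1.

For item 2, take $\rho=2r+s$; it suffices to show that $S\subset\Tub_\rho(\M)$. Let $x\in S$ and $y\in\overline{y}$ satisfy $\|x-y\|\le r+s$. Almost surely $p_0(x)>0$ and $p_1(y)>0$. So either one of $x,y$ lies in $\mathcal{D}$, or $p_1(x)=p_0(y)=0$ and the segment from $x$ to $y$ meets $\M$. In both cases the segment meets $\Tub_r(\M)$, and $\dist(x,\M)<2r+s$.
\end{proof}

\begin{remark}
Theorem 3 of \cite{RVM} asserts that $L_\epsilon\simeq\M$ under (a) and (b), assuming $\mathcal{D}\subset\Tub_r(\M)$.\footnote{We correct two misprints. The interval (b) is printed with a plus sign at both ends, which makes it empty, and the second term of the sample bound is printed with the class index $(0)$.} Its proof identifies $L_\epsilon$ with the \v{C}ech complex of $\overline{x}\cap\Tub_r(\M)$. Once $\overline{y}$ is $s$-dense in $\M$, that set is contained in $S$, so its complex is $L_\epsilon^r$. Item 1 is thus the full conclusion of that proof, and it needs no assumption on $\mathcal{D}$. The identification $L_\epsilon=L_\epsilon^r$ is the step that can fail.
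\end{remark}

\begin{remark}
The results also hold for \v{C}ech complexes of closed balls. On a finite set, such a complex equals the open-ball complex at every slightly larger scale, and \eqref{eqn:scale} is an open condition.
\end{remark}

\section{Necessity of the Correction}
\label{sec:example}

A two-class example in the plane shows that $L_\epsilon^r$ cannot be replaced by $L_\epsilon$ in item 1, even when $\mathcal{D}\subset\Tub_r(\M)$.

\begin{proposition}
\label{prop:example}
Let $0<s<r<\sqrt9-\sqrt8$ and $q=1/2$. There are continuous densities on a disk for which $\M$ is the unit circle, $\mathcal{D}=\Tub_r(\M)$, and the mass condition \eqref{eqn:mass} holds at all radii, with the following property. For every $\epsilon>1-2r-s$, almost surely $L_\epsilon$ is contractible for all large $n$.
\end{proposition}

\begin{proof}
On the disk $\mathcal{Z}$ of radius $R$ about the origin, set
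\[
p_0(z)=a\,(1+r-\|z\|)_+,\qquad p_1(z)=a\,(\|z\|-1+r)_+.
\]
Let $A$ be the closed disk of radius $1+r$. The integral of $p_0$ over $A$ is $a\pi(1+r)^3/3>a$, and that of $p_1$ is at most $8a\pi r^2<a$. We can therefore choose $a$ and $R>1+r$ so that both have total mass one. The densities agree exactly on the unit circle, and both are positive exactly on $\Tub_r(\M)$. This gives the stated assumptions.

Every point of the annulus $1-2r-s<\|z\|<1+r$ has $p_0>0$ and lies at distance less than $r+s$ from a point with $p_1>0$. As $n$ grows, the vertex sets $S$ increase, and almost surely their union is dense in this annulus. Since $\epsilon>1-2r-s$, the $\epsilon$-balls about the vertices then cover $A$, and by compactness they do so for all large $n$. All vertices lie in $A$, so $m(L_\epsilon)\subset A\subset U$. By Lemma \ref{lem:mean}, the identity of $L_\epsilon$ is homotopic to $\varphi\circ m$, which factors through the convex set $A$. Hence $L_\epsilon$ is contractible.
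\end{proof}

Here $\tau=1$. For $r=0.17$ and $s=0.16$, condition (a) holds and the interval (b) lies inside $(0.53,0.64)$, while $1-2r-s=0.5$. At every scale allowed by (b), the probability that $L_\epsilon\simeq\M$ therefore tends to $0$ as $n$ grows.

\section{Conclusion}
\label{sec:concl}

Recovery of a decision boundary rests on one fact: a probability vector supported in an $\epsilon$-ball has variance less than $\epsilon^2$. Applied at the mean, this fact does the work of the Nerve Lemma. Applied at the center of a tangent ball, it does the work of the retraction of the union of balls and yields the constant $\sqrt9-\sqrt8$. The labels serve only to determine how dense the vertices are and how far from the boundary they can lie.

\end{document}
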